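# When is the residual confidence band for the error distribution narrower than the infeasible band?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations have shown that the simultaneous confidence band for a regression error distribution can be much narrower when built from residuals than when built from the true errors. We determine how general this effect is by studying the Gaussian limit of the residual process. For every symmetric log-concave error density and every confidence level of at least 90%, the residual critical value is strictly smaller than Kolmogorov's. Under the usual expansion of the residual distribution function, the classical band may therefore be applied to residuals, without density estimation or resampling. Laplace errors are least favourable as the level tends to one. Symmetry cannot be dropped, and log-concavity cannot be weakened to unimodality. In terms of integrated asymptotic variance, the efficiency of residuals relative to true errors is exactly 2 for normal errors, at least 3/2 for symmetric log-concave errors, and at least 1 for log-concave errors. Its maximum over all square-integrable error densities with finite variance is approximately 2.1436.

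*Keywords:* Confidence band; Error distribution; Kolmogorov distribution; Log-concavity; Relative efficiency; Residuals

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the regression model
$$Y_i=m(X_i)+Z_i, \tag{1}$$
where the error $Z_i$ is independent of $X_i$ and has mean zero, variance $\sigma^2$, density $f$ and distribution function $F$. Write $F_n$ for the empirical distribution function of the unobserved errors. Estimators $\hat F$ based on least squares residuals typically satisfy
$$\sup_{z\in\mathbb R}\Big|\hat F(z)-F_n(z)-f(z)\,n^{-1}\sum_{j=1}^nZ_j\Big|=o_p(n^{-1/2}). \tag{2}$$
Müller et al. (2004, Theorem 2.7) prove (2) for a kernel distribution estimator based on undersmoothed local quadratic residuals. They assume that $m$ is twice continuously differentiable, that the design density is continuous and positive on $[0,1]$, and that $f$ is Lipschitz with a finite moment of order greater than four. For related results see Akritas and Van Keilegom (2001), Müller et al. (2007) and Neumeyer (2009). Under (2), $\sqrt n(\hat F-F)$ has a Gaussian limit with variance
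$$\Sigma(z,z)=F(z)\{1-F(z)\}+2f(z)\,\mathrm E\{ZI(Z\le z)\}+\sigma^2f(z)^2. \tag{3}$$

Gu et al. (2021) estimate the covariance of this limit and obtain a simultaneous confidence band (SCB) for $F$. In simulations with four error laws, their band had only 68% to 75% of the width of the infeasible Kolmogorov band around $F_n$. For normal errors they found an average variance of 0.049, against 0.099 for $F_n$. They describe this as a surprising doubling of efficiency and relate it to Pierce (1982). We ask for which error laws the gain is guaranteed, and how large it can be.

Existing theory settles the normal case. Müller et al. (2004) note that (3) is then smaller than $F(1-F)$. More generally, substituting an *efficient* estimator into the empirical process reduces its whole covariance operator (Durbin, 1973), and the inequality of Anderson (1955) then reduces every critical value. Least squares is efficient only for normal errors, however, and this argument fails for every other law (Remark 1). We know of no earlier comparison of the two bands over a nonparametric class of errors.

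Our answers are in the spirit of the efficiency bounds of Hodges and Lehmann (1956) and Chernoff and Savage (1958). Section 2 gives sharp envelopes for (3) and compares the critical values at levels of at least 90%. Section 3 finds the exact range of the integrated efficiency. Section 4 discusses implementation and examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Comparison of the critical values

Let $Q=F^{-1}$, $\psi=f\circ Q$ and $T(u)=-\int_0^uQ$. We use the following conditions.

- (C1) *The density $f$ has mean zero and finite variance, is positive on an open interval and zero outside it, and $\psi$ extends continuously to $[0,1]$.*
- (C2) *The density $f$ is log-concave with mean zero.*
- (C3) *The density $f$ is symmetric about zero.*

Under (C2), $\psi$ is concave (Bobkov, 1996), so (C2) implies (C1). Let $B$ be a Brownian bridge. On the scale $u=F(z)$, the limit of $\sqrt n(\hat F-F)$ is
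$$G(u)=B(u)+\psi(u)\int_0^1Q\,dB,$$
with variance
$$V(u)=u(1-u)-2\psi(u)T(u)+\sigma^2\psi(u)^2 .$$
Its law does not depend on the scale of $f$. Write $\|\cdot\|$ for the supremum norm, and $d^*_{1-\alpha}$ and $d_{1-\alpha}$ for the $(1-\alpha)$-quantiles of $\|G\|$ and $\|B\|$. The residual SCB has asymptotic half-width $d^*_{1-\alpha}/\sqrt n$, and the infeasible SCB has half-width $d_{1-\alpha}/\sqrt n$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Remark 1.** The covariance of $B$ minus that of $G$ equals
$$\sigma^{-2}\,T\otimes T-\sigma^2(\psi-\sigma^{-2}T)\otimes(\psi-\sigma^{-2}T).$$
This kernel is indefinite unless $\psi$ is proportional to $T$. Proportionality forces $f'(z)=-czf(z)$, with $f$ vanishing at the ends of its support, so $f$ is normal. For any other law, some linear functional of $G$ is more variable than the same functional of $B$.

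**Theorem 1.** *(a) Under (C2), $V(u)\le u^3+(1-u)^3$ for $0<u<1$. Equality holds at $u$ for the centred asymmetric Laplace law with $\psi(w)=\min\{w/u,(1-w)/(1-u)\}$.*

*(b) Under (C2) and (C3), for $0<u\le1/2$,*
$$V(u)=V(1-u)\le v(u):=\frac1{12}+\frac43u^3 .$$
*Equality holds at $u$ for the law with $\psi(w)=\min\{w/u,1,(1-w)/u\}$, which has a flat centre and exponential tails.*

The envelope in (b) peaks at $v(1/2)=1/4$, which is also the largest variance of $B$. A comparison of maximal variances therefore cannot rank the two bands, even at very high levels. The ranking comes from the corner of the envelope at $u=1/2$. Define
$$\Pi(t)=2\bar\Phi\Big(\sqrt{4t^2-2\log(1681/385)}\Big)+4\bar\Phi\Big(\sqrt{9.6t^2-2\log(2+19.2t^2)}\Big).$$

**Theorem 2.** *Under (C2) and (C3), for every $t\ge1.22$,*
$$\mathbb P(\|G\|>t)\le\Pi(t)<\mathbb P(\|B\|>t).$$
*In particular, $d^*_{1-\alpha}<d_{1-\alpha}$ for all $0<\alpha\le0.1$.*

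Since $\|G\|$ has a continuous law, Theorem 2 and Donsker's theorem give the following result.

**Corollary 1.** *Assume (C2), (C3) and (2), and let $0<\alpha\le0.1$. Then*
$$\lim_{n\to\infty}\mathbb P\Big\{\sup_z|\hat F(z)-F(z)|\le d_{1-\alpha}/\sqrt n\Big\}\ge1-\Pi(d_{1-\alpha})>1-\alpha .$$

The next theorem identifies the worst case at high levels.

**Theorem 3.** *As $t\to\infty$,*
$$\sup_f\,\mathbb P(\|G\|>t)=\{1+o(1)\}\,\frac{16}3\,\bar\Phi(2t),$$
*where the supremum is over all densities satisfying (C2) and (C3). The same relation holds for the Laplace density alone. Hence, as $\alpha\to0$,*
$$\sup_f\,\mathbb P(\|G\|>d_{1-\alpha})=\{1+o(1)\}\,\frac{4\alpha}{3\sqrt{\pi\log(1/\alpha)}} .$$

Both shape conditions matter.

**Proposition 1.** *(a) Under (C1), $d^*_{1-\alpha}/d_{1-\alpha}\to2\|V\|^{1/2}$ as $\alpha\to0$. Under (C2) this limit is at most 2, and the exponential law attains 2. The limit exceeds 1 for every asymmetric Laplace law, however slight the asymmetry.*

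*(b) For the symmetric unimodal laws $(1-\varepsilon)N(0,1)+\varepsilon N(0,\varepsilon^{-2})$ and any fixed $t$, $\mathbb P(\|G\|\le t)\to0$ as $\varepsilon\to0$.*

## 3. Integrated efficiency

In this section $f$ is any square-integrable density with mean zero and finite variance. Put
$$M=\int F(1-F)\,dz,\qquad J=\int f^2\,dz,\qquad e(F)=\frac{M}{\int\Sigma(z,z)\,dz}.$$
Thus $e(F)$ is the efficiency of $\hat F$ relative to $F_n$ in integrated asymptotic variance. Let $\ell\approx1.4984$ be the unique positive root of
$$g(\ell):=\tfrac23\ell^3-2\ell^2\theta+\ell(1+\theta^2)-\theta=0,\qquad\theta=\tanh\ell, \tag{4}$$
and define the catenary density
$$f_0(z)=\frac{\cosh\ell-\cosh z}{2(\ell\cosh\ell-\sinh\ell)},\qquad|z|\le\ell .$$

**Theorem 4.** *(a) $\int\Sigma(z,z)\,dz=\sigma^2J$. In particular, $e(F)=2$ for normal errors.*

*(b) Always*
$$e(F)\le e^*:=\frac{2(\ell-\theta)}{3(\ell-\theta)-\ell\theta^2}\approx2.1436,$$
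*with equality if and only if $f$ is a rescaling of $f_0$. The infimum of $e(F)$ is zero.*

*(c) Under (C2), $e(F)\ge1$, with equality for the exponential law. Under (C2) and (C3), $e(F)\ge3/2$, with equality for the Laplace law.*

**Remark 2.** Part (a) explains the ratio of 0.049 to 0.099 found by Gu et al. (2021). By part (b), no error law improves on this doubling by more than about 7%. Since $f_0$ is symmetric and log-concave, $e^*$ is also the maximum in both classes of part (c).

## 4. Implementation and examples

For symmetric log-concave errors, Corollary 1 justifies the SCB
$$\big[\hat F(z)\pm d_{1-\alpha}/\sqrt n\big]\cap[0,1],\qquad z\in\mathbb R,$$
with the tabulated Kolmogorov constant. At nominal levels 0.90, 0.95 and 0.99, its limiting coverage is at least 0.906, 0.962 and 0.994. Likewise, the ordinary Kolmogorov test of a fully specified symmetric log-concave error law remains asymptotically valid on residuals for $\alpha\le0.1$. Only (2) is used, so the form of the regression model plays no further role.

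The price of this simplicity is width. Table 1 indicates how much can be recovered by estimating $d^*_{1-\alpha}$, as Gu et al. (2021) and Neumeyer (2009) do. Its entries follow from (3), Proposition 1 and Theorem 4. They describe the process $G$; we do not assert (2) for the two discontinuous densities.

**Table 1.** Exact comparisons with the infeasible procedure.

| Error law | $\max V$ | $\lim_{\alpha\to0}d^*_{1-\alpha}/d_{1-\alpha}$ | $e(F)$ |
|---|---|---|---|
| Uniform | $1/12$ | $1/\sqrt3\approx0.577$ | $2$ |
| Normal | $1/4-1/(2\pi)$ | $\sqrt{1-2/\pi}\approx0.603$ | $2$ |
| Laplace | $1/4$ | $1$ | $3/2$ |
| Exponential | $1$ | $2$ | $1$ |

## 5. Concluding remarks

At confidence levels of at least 90%, the residual band is asymptotically narrower than the infeasible band throughout the symmetric log-concave class. Outside this class it can be arbitrarily wider. The threshold 1.22 in Theorem 2 comes from the proof. We expect $\|G\|$ to be stochastically smaller than $\|B\|$ throughout the class, but have not proved this. It would also be useful to treat heteroscedastic models, where estimating the scale adds a second term to $G$.

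## Appendix

Throughout, $W$ is a two-sided standard Brownian motion. For a centred process $\xi$, write $\Gamma_\xi(u,u')=\mathrm E\{\xi(u)-\xi(u')\}^2$. Gaussian processes are centred, with continuous paths on a compact interval.

### A.1. Preliminaries

The first lemma contains a classical moment bound for increasing failure rates (Barlow and Proschan, 1965).

**Lemma A.1.** *Assume (C2) and $\psi(u)=1$. Let $U$ be uniform on $(0,u)$ and put $R=Q(u)-Q(U)$. Then $\mu:=\mathrm ER=u^{-1}\int_0^uw\,\psi(w)^{-1}dw\le u$ and $\operatorname{var}R\le\mu^2$.*

**Proof.** By concavity, $h(w)=w/\psi(w)$ is nondecreasing, and $h(u)=u$. Since $R=\int_U^udw/\psi(w)$, Fubini's theorem gives $\mu=u^{-1}\int_0^uh\le u$ and
$$\mathrm ER^2=\frac2u\int_0^uh(w)\Big\{\frac1w\int_0^wh\Big\}dw\le2\mu^2 .\qquad\square$$

The next lemma is a comparison of the type in Kahane (1986) and Vitale (2000), familiar from work on Pickands constants.

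**Lemma A.2.** *If Gaussian processes $\xi$ and $\eta$ satisfy $\Gamma_\xi\le\Gamma_\eta$, then*
$$\mathrm E\sup_u e^{\xi(u)}\le\mathrm E\sup_u\exp\big\{\eta(u)-\tfrac12\operatorname{var}\eta(u)+\tfrac12\operatorname{var}\xi(u)\big\}.$$

**Proof.** By monotone convergence it suffices to treat finitely many indices. Take $\xi$ and $\eta$ independent, and let $\Delta$ be the covariance matrix of $\eta$ minus that of $\xi$. For $p>1$, the function $H(x)=(\sum_ie^{px_i})^{1/p}$ satisfies $\partial_{ij}H\le0$ for $i\ne j$, and $\sum_j\partial_{ij}H=\partial_iH$. Put $\zeta_{s,i}=\sqrt{1-s}\,\xi_i+\sqrt s\,\eta_i-s\Delta_{ii}/2$. Gaussian integration by parts gives
$$\frac d{ds}\mathrm EH(\zeta_s)=\frac12\sum_{i,j}\Delta_{ij}\mathrm E\partial_{ij}H-\frac12\sum_i\Delta_{ii}\mathrm E\partial_iH=-\frac14\sum_{i\ne j}(\Gamma_\eta-\Gamma_\xi)(i,j)\,\mathrm E\partial_{ij}H\ge0 .$$
Compare $s=0$ with $s=1$ and let $p\to\infty$. $\square$

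Chernoff's bound is too weak for Theorem 2. We sharpen it by writing a Gaussian maximum as a convex function of one normal variable, a device also used by Paouris and Valettas (2018).

**Lemma A.3.** *Let $\Xi$ be the supremum of a Gaussian process. If $\mathrm Ee^{\lambda(\Xi-t)}\le e^{-y^2/2}$ for some $\lambda,y>0$, then $\mathbb P(\Xi>t)\le\bar\Phi(y)$.*

**Proof.** Again it suffices to treat a finite maximum. By the inequality of Ehrhard (1983) for convex sets, $r\mapsto\Phi^{-1}\{\mathbb P(\Xi\le r)\}$ is concave. Hence $q(x)=\inf\{r:\mathbb P(\Xi\le r)\ge\Phi(x)\}$ is convex, and $\Xi$ has the law of $q(N)$ with $N$ standard normal.

Suppose $\mathbb P(\Xi>t)>\bar\Phi(y)$. Then $q(y)>t$, so $q(x)>t+b(x-y)$ for all $x$, where $b$ is a subgradient of $q$ at $y$. It follows that
$$\mathrm Ee^{\lambda(\Xi-t)}>e^{-\lambda by+\lambda^2b^2/2}\ge e^{-y^2/2},$$
a contradiction. $\square$

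**Lemma A.4.** *For $b,r,S>0$,*
$$\mathrm E\sup_{x\in\mathbb R}e^{bW(x)-b^2(1+r)|x|/2}=C(r):=1+\frac2r-\frac1{1+2r},\qquad\mathrm E\sup_{0\le s\le S}e^{W(s)-s/2}\le2+\frac S2 .$$

**Proof.** In the first expression, the suprema of the exponent over the two half-lines are independent exponential variables with rate $1+r$. The expectation is therefore $1+\int_0^\infty e^y\{2e^{-(1+r)y}-e^{-2(1+r)y}\}dy=C(r)$.

For the second, let $\mathcal E_s=e^{W(s)-s/2}$, with maximum $\mathcal E^*$ on $[0,S]$. Optional stopping gives $x\mathbb P(\mathcal E^*\ge x)=\mathrm E\{\mathcal E_SI(\mathcal E^*\ge x)\}$ for $x\ge1$. Integrating and applying the Cameron–Martin formula,
$$\mathrm E\mathcal E^*=1+\mathrm E(\mathcal E_S\log\mathcal E^*)=1+\mathrm E\max_{s\le S}\{W(s)+s/2\}.$$
By time reversal, the last expectation equals $S/2+\mathrm E\max_{s\le S}\{W(s)-s/2\}\le S/2+1$. $\square$

### A.2. Proof of Theorem 1

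Fix $u$ and rescale $f$ so that $\psi(u)=1$. Then $V(u)=\operatorname{var}\{I(Z\le Q(u))+Z\}$.

*Part (a).* Let $\mu_-$ and $\mu_+$ be the conditional means of $|Z-Q(u)|$ given $Z\le Q(u)$ and given $Z>Q(u)$. Apply Lemma A.1 to $Z$ and to $-Z$. This gives $\mu_-\le u$ and $\mu_+\le1-u$, and the conditional variance formula yields
$$V(u)\le u\mu_-^2+(1-u)\mu_+^2+u(1-u)(1-\mu_--\mu_+)^2 .$$
The right side is convex on $[0,u]\times[0,1-u]$. Its values at the vertices are
$$u(1-u),\qquad u^3+u(1-u)^3,\qquad(1-u)u^3+(1-u)^3,\qquad u^3+(1-u)^3,$$
and the last is the largest. For the stated law, both conditional distributions are exponential, with means $u$ and $1-u$, so equality holds.

*Part (b).* Both $\psi$ and $T$ are symmetric about $1/2$ and nondecreasing on $[0,1/2]$. On $(0,1/2]$, the function
$$\chi(w)=-Q(w)=\int_w^{1/2}\frac{dx}{\psi(x)}$$
is therefore convex. Put $L=1/2-u$. Using $\sigma^2=2\int_0^{1/2}\chi^2$ and completing the square,
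$$V(u)=uL+2\int_0^u(\chi-\tfrac12)^2+2\int_u^{1/2}\chi^2. \tag{A.1}$$

On $[u,1/2]$ we have $1\le\psi(w)\le w/u$. Since $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, we can write $\chi(u)=L-\delta$ with
$$0\le\delta\le L-u\log(1+L/u)\le\frac{L^2}{2u+L}. \tag{A.2}$$
Convexity of $\chi$ gives $2\int_u^{1/2}\chi^2\le\frac23L(L-\delta)^2$.

In the notation of Lemma A.1, $\chi(U)-1/2=R-u-\delta$. Also $u/2\le\mu\le u$, because $\psi\le1$ on $(0,u]$. Hence
$$\frac1u\int_0^u(\chi-\tfrac12)^2\le\mu^2+(u+\delta-\mu)^2=u^2+\delta^2+2(u-\mu)(\delta-\mu).$$
Since $uL+2u^3+\frac23L^3=v(u)$, (A.1) gives
$$V(u)-v(u)\le2u\{\delta^2+2(u-\mu)(\delta-\mu)\}-\tfrac23L\delta(2L-\delta). \tag{A.3}$$
We show that the right side is nonpositive.

If $\delta\le u/2$, then $(u-\mu)(\delta-\mu)\le0$. It then suffices that $\delta(3u+L)\le2L^2$, which follows from (A.2).

If $\delta>u/2$, then $(u-\mu)(\delta-\mu)\le(u/2)(\delta-u/2)\le\delta^2/4$. It then suffices that $\delta(9u+2L)\le4L^2$. Here $u<2\delta\le2L$, so $9u+2L\le4(2u+L)$, and (A.2) applies again.

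For the stated law, $\chi(w)=1/2-w$ on $[u,1/2]$ and $R$ is exponential with mean $u$. Every step is then an equality. $\square$

This extremal law has variance
$$2u(\tfrac14+u^2)+\tfrac23L^3=p(u):=\tfrac1{12}+u^2+\tfrac43u^3 .$$
Any $f$ satisfying (C2), (C3) and $\psi(u)=1$ has $\psi(w)\ge\min(w/u,1)$ on $(0,1/2]$, so its $\chi$ is pointwise no larger than the extremal one. After undoing the scaling,
$$\sigma^2\psi(u)^2\le p(u),\qquad0<u\le1/2. \tag{A.4}$$
The case $u=1/2$ is the inequality $\sigma^2f(0)^2\le1/2$ of Hensley (1980).

### A.3. Proof of Theorem 2

Assume (C2) and (C3), and rescale so that $\sigma=1$. With $d=|u-u'|$ and $\Delta$ now denoting the increment between $u$ and $u'$,
$$\Gamma_G(u,u')=d(1-d)+D(u,u'),\qquad D=(\Delta\psi)^2-2\Delta\psi\,\Delta T. \tag{A.5}$$

**Lemma A.5.** *For $u,u'\in[1/4,3/4]$, $\Gamma_G(u,u')\le d(1-d)(1+2d)\le d\min(9/8,\,1+d)$.*

**Proof.** We must show that $D\le2d^2(1-d)$. Reflecting a point about $1/2$ leaves $D$ unchanged, and $d^2(1-d)$ increases on $[0,1/2]$. So we may assume $1/4\le u<u'\le1/2$.

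Put $k=\Delta\psi/d\ge0$. By concavity, $k\le\psi(u')/u'$. Hence (A.4) gives
$$k^2\le\frac{p(u')}{u'^2}=2+\epsilon,\qquad\epsilon=\frac{(1-2u')^2(1+4u')}{12u'^2}\le2(1-2u').$$
The last step uses $(1-2u')(1+4u')\le1\le24u'^2$.

By (A.4) again, $\psi\le1/\sqrt2$, so $\chi(w)\ge\sqrt2(1/2-w)$. Therefore
$$2\Delta T=2\int_u^{u'}\chi\ge\sqrt2\,d\,(1-2u'+d),$$
and
$$D\le d^2\{k^2-\sqrt2\,k(1-2u'+d)\}.$$
The expression in braces is convex in $k$ and vanishes at $k=0$. At $k=\sqrt{2+\epsilon}$ it is at most $2+\epsilon-2(1-2u'+d)\le2(1-d)$. $\square$

Fix $a\in[1/4,1/2)$. We bound the supremum of $G$ separately on $[a,1-a]$, $[0,a]$ and $[1-a,1]$.

*Step 1: the central interval.* Put
$$c_a=\min(9/8,\,2-2a),\qquad\kappa_a=\frac{1/4-v(a)}{1/2-a}=\frac{1+2a+4a^2}3,\qquad C_a=C(\kappa_a/c_a).$$
On $[a,1-a]$, Lemma A.5 gives $\Gamma_G\le c_ad$. Theorem 1(b) and the convexity of $v$ give $V(u)\le1/4-\kappa_a|u-1/2|$. Apply Lemma A.2 with $\xi=\lambda G$ and $\eta(u)=\lambda\sqrt{c_a}\,W(u-1/2)$, and then Lemma A.4. The result is
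$$\mathrm E\exp\Big(\lambda\sup_{[a,1-a]}G\Big)\le C_ae^{\lambda^2/8}.$$
Lemma A.3 with $\lambda=4t$ now yields
$$\mathbb P\Big(\sup_{[a,1-a]}G>t\Big)\le\bar\Phi(y_1),\qquad y_1^2=4t^2-2\log C_a,$$
whenever the expression defining $y_1^2$ is positive.

*Step 2: the outer intervals.* On $[0,a]$, both $\psi$ and $T$ are nondecreasing, so (A.5) gives
$$\Gamma_G\le d+\psi(a)|\Delta\psi|=|\Delta\tau|,\qquad\tau(u)=u+\psi(a)\psi(u).$$
By (A.4), $\tau$ takes values in $[0,S_a]$, where $S_a=a+p(a)$. Also $V\le v(a)$ on $[0,a]$. Lemma A.2 with $\eta=\lambda W\circ\tau$, followed by Lemma A.4, gives
$$\mathrm E\exp\Big(\lambda\sup_{[0,a]}G\Big)\le\big(2+\lambda^2S_a/2\big)e^{\lambda^2v(a)/2}.$$
Lemma A.3 with $\lambda=t/v(a)$ yields
$$\mathbb P\Big(\sup_{[0,a]}G>t\Big)\le\bar\Phi(y_2),\qquad y_2^2=\frac{t^2}{v(a)}-2\log\Big\{2+\frac{S_at^2}{2v(a)^2}\Big\},$$
again whenever this expression is positive. By symmetry, the same bound holds on $[1-a,1]$. Since $G$ and $-G$ have the same law,
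$$\mathbb P(\|G\|>t)\le2\bar\Phi(y_1)+4\bar\Phi(y_2). \tag{A.6}$$

*Step 3: comparison with the Kolmogorov distribution.* Take $a=1/4$. Then
$$c_a=\tfrac98,\quad\kappa_a=\tfrac7{12},\quad C_a=\tfrac{1681}{385},\quad v(a)=\tfrac5{48},\quad S_a=\tfrac5{12},$$
so the right side of (A.6) is $\Pi(t)$. At $t=1.22$ we have $y_1^2>3.00$ and $y_2^2>7.44$. Thus $y_1>1.73$ and $y_2>2.72$, and
$$\Pi(1.22)<2(0.0419)+4(0.0033)=0.097 .$$
The alternating Kolmogorov series gives $\mathbb P(\|B\|>t)\ge2e^{-2t^2}(1-e^{-6t^2})$, which exceeds $0.101$ at $t=1.22$.

To extend the comparison to larger $t$, let $\rho(y)=e^{y^2/2}\bar\Phi(y)$, a decreasing function. Then
$$e^{2t^2}\Pi(t)=2C_a\rho(y_1)+4(2+19.2t^2)e^{-2.8t^2}\rho(y_2).$$
For $t\ge1.22$, both $y_1$ and $y_2$ increase and $(2+19.2t^2)e^{-2.8t^2}$ decreases. So $e^{2t^2}\Pi(t)$ decreases, whereas $2(1-e^{-6t^2})$ increases. This proves the inequality for all $t\ge1.22$. Finally, $\mathbb P(\|B\|>1.22)>0.1$ shows that $d_{0.9}>1.22$. $\square$

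### A.4. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** The bound (A.6) does not depend on $f$. For fixed $a$, we have $\bar\Phi(y_1)/\bar\Phi(2t)\to C_a$. Since $v(a)<1/4$, we also have $\bar\Phi(y_2)/\bar\Phi(2t)\to0$. As $a\uparrow1/2$, both $c_a$ and $\kappa_a$ tend to 1, so $C_a\to C(1)=8/3$. This proves the upper bound.

For the lower bound we use the local conditioning method described in Piterbarg (1996). The standard Laplace law has $\sigma^2=2$, and $\psi(u)=u$ and $T(u)=u(1-\log2u)$ for $u\le1/2$. Thus $\operatorname{cov}\{G(u),G(1/2)\}=u(1+\log2u)/2$ for $u\le1/2$. Near $1/2$, therefore,
$$\operatorname{cov}\{G(\tfrac12+x),G(\tfrac12)\}=\tfrac14-|x|+O(x^2),\qquad\Gamma_G=d+O(d^2).$$

Fix real numbers $x_1,\dots,x_k$ and put $u_i=1/2+x_i/(16t^2)$. The variable $4t\{t-G(1/2)\}$ has density
$$(2t)^{-1}\Phi'(2t)\,e^{y-y^2/(8t^2)}.$$
Given that it equals $y$, the vector with entries $4t\{G(u_i)-t\}$ converges in law to the vector with entries $W(x_i)-|x_i|-y$. This follows by taking limits of conditional means and covariances. By Fatou's lemma,
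$$\liminf_{t\to\infty}\frac{\mathbb P\{\max_iG(u_i)>t\}}{\bar\Phi(2t)}\ge\int e^y\,\mathbb P\big[\max_i\{W(x_i)-|x_i|\}>y\big]dy=\mathrm E\max_ie^{W(x_i)-|x_i|}.$$
The same holds for $-G$. Both exceedances occur together only if $G(u_i)-G(u_j)>2t$ for some $i,j$. These differences have variance $O(t^{-2})$, so this event has probability $o\{\bar\Phi(2t)\}$. Letting the $x_i$ exhaust a dense set gives the lower bound $2C(1)=16/3$.

The last assertion follows from $2\exp(-2d_{1-\alpha}^2)/\alpha\to1$. $\square$

**Proof of Proposition 1.** By Marcus and Shepp (1972), $t^{-2}\log\mathbb P(\|G\|>t)\to-1/(2\|V\|)$. The same holds for $B$, whose maximal variance is $1/4$. This gives the limit in (a).

Theorem 1(a) shows that $\|V\|\le1$ under (C2). The exponential law has $V(0)=\sigma^2\psi(0)^2=1$. The asymmetric Laplace law with parameter $u\ne1/2$ has $V(u)=1-3u(1-u)>1/4$.

In (b), $V(1/2)=1/4-f(0)\mathrm E|Z|+f(0)^2\sigma^2$. Here $f(0)\to(2\pi)^{-1/2}$, $\mathrm E|Z|\le2$ and $\sigma^2\ge1/\varepsilon$. Hence $V(1/2)\to\infty$. $\square$

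### A.5. Proof of Theorem 4

For bounded $k$ with $\int_0^1k=0$, Fubini's theorem gives
$$-\int_{\mathbb R}\int_0^{F(z)}k(u)\,du\,dz=\int_0^1kQ. \tag{A.7}$$

*Part (a).* Taking $k(u)=2u-1$ gives $M=\int_0^1(2u-1)Q=2\int_0^1T$. The middle term of (3) therefore integrates to $-2\int_0^1T=-M$ and cancels the first term. For the standard normal law, $M=1/\sqrt\pi$ and $J=1/(2\sqrt\pi)$.

*Part (b).* For the moment let $\ell>0$ be arbitrary, and attach the subscript 0 to quantities associated with $f_0$. Put $c=\cosh\ell$, $s=\sinh\ell$, $A=2(\ell c-s)$ and $\beta=c/A$. On $[-\ell,\ell]$ we have $F_0(z)-1/2=(cz-\sinh z)/A$, so
$$\frac d{dz}\{f_0^2+F_0(1-F_0)\}=-2\beta zf_0 .$$
Integrating from $-\ell$ gives
$$\psi_0(u)^2+u(1-u)=2\beta T_0(u). \tag{A.8}$$
Direct integration also gives
$$A^2J_0=2\ell c^2-3cs+\ell,\qquad A^2M_0=\tfrac43\ell^3c^2-4\ell^2cs+6\ell c^2-5cs-\ell,$$
so that $A^2(M_0-J_0)=2c^2g(\ell)$. Now $g(0)=0$, $g(\infty)=\infty$ and
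$$g'(\ell)=2\theta(\ell\theta-1)(\ell-\theta).$$
Hence (4) has exactly one positive root. From now on $\ell$ is this root, so $M_0=J_0$.

Put $u=F(z)$ in (A.8) and integrate over $z$. By (A.7),
$$\int\psi_0(F)^2dz+M=2\beta\int_0^1Q_0Q\le2\beta\sigma_0\sigma. \tag{A.9}$$
For $F=F_0$ this shows that $\beta\sigma_0^2=J_0$. For general $F$, we have $J_0=\int_0^1\psi_0=\int\psi_0(F)f\,dz$. The Cauchy–Schwarz inequality therefore gives $\int\psi_0(F)^2dz\ge J_0^2/J$, and
$$2\beta\sigma_0\sigma\ge J_0^2/J+M\ge2J_0\sqrt{M/J}.$$
Consequently
$$e(F)=\frac M{\sigma^2J}\le\Big(\frac{\beta\sigma_0}{J_0}\Big)^2=\frac1{\sigma_0^2}=e(F_0),$$
and $1/\sigma_0^2=\beta/J_0$ simplifies to $e^*$. Equality requires equality in (A.9), which means that $Q$ is a positive multiple of $Q_0$.

For the mixtures in Proposition 1(b), $M\le\mathrm E|Z|\le2$, $J$ is bounded away from zero and $\sigma^2\to\infty$. Hence $e(F)\to0$.

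*Part (c).* Assume (C2) and rescale so that $J=1$. Let $Z'$ be an independent copy of $Z$. Then $Z-Z'$ is symmetric and log-concave, with density 1 at zero. Lemma A.1 with $u=1/2$ gives $\mu=\mathrm E|Z-Z'|=2M\le1/2$ and
$$2\sigma^2=\mathrm E(Z-Z')^2\le2\mu^2\le\mu=2M .$$
Thus $e(F)\ge1$. The standard exponential law has $M=J=1/2$ and $\sigma=1$.

Now assume (C3) as well, and rescale so that $\sigma^2=2$. Theorem 1 of Białobrzeski and Nayar (2021), for Rényi entropy of order two, states that a symmetric log-concave density satisfies $\sigma J\le1/(2\sqrt2)$. Hence $J\le1/4$, and it remains to prove that $M\ge3/4$.

Let $\chi_1(u)=\log\{1/(2u)\}$, which corresponds to the standard Laplace law. The ratio $\chi(u)/\chi_1(u)$ is the average of the nondecreasing function $w/\psi(w)$ over $[u,1/2]$ with respect to $dw/w$. It is therefore nondecreasing. So $\chi^2-\chi_1^2$ has integral zero on $(0,1/2)$ and changes sign at most once, from negative to positive.

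The function $(1-2u)/(\chi+\chi_1)$ is also nondecreasing, since $\chi+\chi_1$ is convex and vanishes at $1/2$. Consequently
$$M-\frac34=2\int_0^{1/2}(1-2u)(\chi-\chi_1)\,du=2\int_0^{1/2}\frac{1-2u}{\chi+\chi_1}\,(\chi^2-\chi_1^2)\,du\ge0 .$$
Thus $e(F)\ge3/2$. The standard Laplace law has $M=3/4$ and $J=1/4$, so it attains the bound. $\square$
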